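# Second Order Characterizations and Locality of Pseudoconcave Vector Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study twice differentiable functions with values in $\mathbb R^m$ that are $(C^*,\operatorname{Int}C)$-pseudoconcave, where $C$ is a closed convex pointed cone with nonempty interior. The second order characterization of Cambini and Martein requires a global quasiconcavity property and an efficiency test along boundary directions. We replace quasiconcavity by a weaker mean value condition. Away from degenerate critical points, we replace the efficiency test by a Hessian inequality and, if $C^*\ne\operatorname{Int}C$, the exclusion of flat directions. We then determine when no global hypothesis is needed. Pseudoconcavity is a local property of smooth functions exactly when $m=1$, or $m=2$ and $0\in C^*$. It is a local property of analytic functions exactly when $m\le2$, and it is always a local property of quadratic functions. In each positive case we give a characterization by local conditions alone.

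**Keywords** Vector Optimization, Generalized Concavity, Second Order Conditions.

**AMS Subj. Class.** 90C26, 90C29, 26B25

## 1 Introduction

The pseudoconcavity of a smooth scalar function can be tested one point at a time. Diewert, Avriel and Zang [8] do this through local maxima along lines. Crouzeix and Ferland [5,6,7] show that, away from critical points, an inequality on the Hessian suffices. For nonsmooth scalar versions see [9,12].

Cambini and Martein [4, Theorem 13] extended the criterion of [8] to vector functions, at the price of a quasiconcavity hypothesis that compares the function at distant points. Ivanov [10] later gave a first order characterization of the weak form of the class. It also assumes quasiconcavity, and it requires all critical points to be globally weakly efficient.

Our main result, Theorem 4, is a characterization of Crouzeix–Ferland type for every dimension and every ordering cone. It implies the theorem of [4], and its only global requirement is a mean value condition that every differentiable scalar function satisfies. In Section 5 we remove this condition for quadratic functions and for three classes of bicriteria functions. Theorem 9 then classifies the cases in which a local characterization exists for smooth, analytic and polynomial functions. In particular, for $m\ge3$ a global hypothesis is unavoidable even for cubic polynomials.

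## 2 Definitions and preliminary results

Throughout the paper:

i) $A\subseteq\mathbb R^n$ is open and convex, and $f:A\to\mathbb R^m$ is continuously differentiable, with Jacobian $J$;

ii) $C\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior and boundary $\operatorname{Fr}C$;

iii) $C^*$ is a cone, not necessarily convex, with $\operatorname{Int}C\subseteq C^*\subseteq C$.

Twice differentiable means that $J$ is Fréchet differentiable. In that case we put $H_\alpha(x)=\sum_i\alpha_i\nabla^2f_i(x)$ and write $H(x)[u,d]$ for the vector with components $u^T\nabla^2f_i(x)d$.

Let $\Gamma$ be the set of unit vectors of the positive polar cone $C^+$, and let $\Gamma(v)=\{\alpha\in\Gamma:\alpha^Tv=0\}$. Recall that $v\in C$ [$v\in\operatorname{Int}C$] if and only if $\alpha^Tv\ge0$ [$>0$] for all $\alpha\in\Gamma$. Hence $C+\operatorname{Int}C=\operatorname{Int}C$. Moreover, if a $C^1$ curve $\phi$ has its derivative in $C$ [in $\operatorname{Int}C$] on $(s,t)$, then $\phi(t)-\phi(s)$ lies in $C$ [in $\operatorname{Int}C$].

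**Definition 1** ([1,4]). The function $f$ is *$(C^*,\operatorname{Int}C)$-pseudoconcave* if, for $x,x+d\in A$ with $d\neq0$,
$$f(x+d)-f(x)\in C^*\quad\Longrightarrow\quad J(x)d\in\operatorname{Int}C .$$
We say simply *pseudoconcave* when the cones are understood.

A *pair* is a point $(x,d)$ of $\Omega=A\times(\mathbb R^n\setminus\{0\})$. We write $\phi_{x,d}(t)=f(x+td)$.

**Definition 2.** A pair $(x,d)$ is

- *improving* if $f(x+td)-f(x)\in C^*$ for all small $t>0$;
- *flat* if $f(x+td)-f(x)\in C^*\cap\operatorname{Fr}C$ for all small $t>0$;
- *singular*, for twice differentiable $f$, if some $\alpha\in\Gamma$ satisfies $\alpha^TJ(x)=0$ and $H_\alpha(x)d=0$.

A segment $[x,x+d]\subset A$ with $d\ne0$ is *neutral* if $J(z)d\notin\operatorname{Int}C\cup-\operatorname{Int}C$ at each of its points $z$.

An improving pair has $J(x)d\in C$. Conversely, a pair with $J(x)d\in\operatorname{Int}C$ is improving and not flat.

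The point $x$ is *critical* if $\alpha^TJ(x)=0$ for some $\alpha\in\Gamma$. Thus singular pairs occur only at degenerate critical points. Singularity is unchanged when $d$ is multiplied by a nonzero scalar.

**Lemma 1.** *Let $v\in C$, and let $\alpha^Tw>0$ for all $\alpha\in\Gamma(v)$. If $w(t)\to w$ as $t\downarrow0$, then $v+tw(t)\in\operatorname{Int}C$ for all small $t>0$.*

*Proof.* Otherwise there are $t_k\downarrow0$ and $\alpha_k\to\alpha$ in $\Gamma$ with $\alpha_k^Tv+t_k\alpha_k^Tw(t_k)\le0$. Since $\alpha_k^Tv\ge0$, in the limit we get $\alpha^Tv=0$ and $\alpha^Tw\le0$, a contradiction. ∎

**Lemma 2.** *Let $f$ be twice differentiable, and let $(x,d)$ be nonsingular with $J(x)d\in\operatorname{Fr}C$. Then $(x,d)$ is a limit of pairs $(y,u)$ with $J(y)u\in\operatorname{Int}C$, and also a limit of pairs with $J(y)u\notin C$.*

*Proof.* The map $G(y,u)=J(y)u$ is differentiable at $p=(x,d)$, with
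$$G'(p)(\xi,\eta)=H(x)[\xi,d]+J(x)\eta .$$
If the range of $G'(p)$ missed $\operatorname{Int}C$, separation would give $\alpha\in\Gamma$ with $\alpha^TG'(p)=0$, and $p$ would be singular. So $G'(p)w\in\operatorname{Int}C$ for some $w$.

For small $h>0$, both $G(p+hw)-G(p)$ and $G(p)-G(p-hw)$ lie in $\operatorname{Int}C$. Since $G(p)\in\operatorname{Fr}C$, it follows that $G(p+hw)\in\operatorname{Int}C$ and $G(p-hw)\notin C$. ∎

## 3 First Order Characterizations

In [4], $f$ is called *locally $(C^*,C^*)$-quasiconcave* if $f(x+d)-f(x)\in C^*$ implies that $(x,d)$ is improving. This is a global property, because $d$ need not be small. We use instead the following *mean value condition*.

**(M)** If $x,x+d\in A$, $d\ne0$ and $f(x+d)-f(x)\in C^*$, then there is $z\in[x,x+d]$ such that $(z,d)$ or $(z,-d)$ is improving.

Local quasiconcavity gives (M) with $z=x$. Condition (M) restricts only neutral segments, since every other segment contains an improving pair.

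When $m=1$, (M) always holds. Indeed, $f$ is constant on a neutral segment, so the premise of (M) gives $0\in C^*$, and then $(x,d)$ is improving.

We shall also use the following invariance property.

**(I)** If $J(x)d\notin\operatorname{Int}C$, then $J(x+td)d\notin\operatorname{Int}C$ for all $t\ge0$ with $x+td\in A$.

**Theorem 1.** *Assume (I). Then $f$ is pseudoconcave if and only if no neutral segment $[x,x+d]$ satisfies $f(x+d)-f(x)\in C^*$.*

*Proof.* ⇒) This follows from Definition 1.

⇐) Suppose that $f(x+d)-f(x)\in C^*$ and $J(x)d\notin\operatorname{Int}C$, and put $\phi=\phi_{x,d}$. By (I), $\phi'\notin\operatorname{Int}C$ on $[0,1]$. The segment is not neutral, so the set $\{t\in[0,1]:\phi'(t)\in-\operatorname{Int}C\}$ is nonempty. It is relatively open, so its infimum $b$ is less than $1$.

By (I) applied to $-d$, we have $\phi'\in-\operatorname{Int}C$ on $(b,1]$. Therefore
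$$\phi(b)-\phi(0)=[\phi(b)-\phi(1)]+[\phi(1)-\phi(0)]\in\operatorname{Int}C .$$
In particular $b>0$. By continuity of $\phi'$, the segment $[x,x+bd]$ is neutral, a contradiction. ∎

For $C^1$ functions, the next result weakens the quasiconcavity assumption of [4, Theorem 10].

**Theorem 2.** *The function $f$ is pseudoconcave if and only if it satisfies (M) and*

**(E)** *every improving pair has $J(x)d\in\operatorname{Int}C$.*

*Proof.* ⇒) Both conditions follow from Definition 1.

⇐) Let $\phi=\phi_{x,d}$, and suppose that $\phi'(0)\notin\operatorname{Int}C$ and $\phi'(t)\in\operatorname{Int}C$ for some $t>0$. Let $s$ be the last point of $[0,t]$ with $\phi'(s)\notin\operatorname{Int}C$. Then $(x+sd,d)$ is improving, which contradicts (E). So (I) holds.

By (M) and (E), no segment with $f(x+d)-f(x)\in C^*$ is neutral. Now apply Theorem 1. ∎

## 4 Second Order Characterizations

In this section and the next, $f$ is twice differentiable.

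A scalar $C^2$ function is pseudoconcave if and only if its Hessian is negative semidefinite on $\nabla f(x)^\perp$ at every $x$ and its critical points are local maxima [5,6]. The criterion for pseudomonotone maps in [7] confines the second test to directions in the kernel of the derivative. Our vector conditions are modelled on these results.

**(S)** For every pair with $J(x)d\in\operatorname{Fr}C$, there is $\alpha\in\Gamma(J(x)d)$ with $d^TH_\alpha(x)d\le0$.

**(D)** No singular pair is improving.

**(F)** No pair is flat.

Condition (D) holds if all critical points are locally $C^*$-efficient. Condition (F) is void when $C^*=\operatorname{Int}C$.

The weak inequality in (S) cannot be exploited one line at a time. We therefore work in the space of all pairs and use the invariance argument of Nagumo [14], which we write out in full.

**Theorem 3.** *Assume (S) and (D). Then (I) holds, and so does*

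**(I′)** *if $(x,d)$ is nonsingular and $J(x)d\in C$, then $J(x-td)d\in C$ for all $t\ge0$ with $x-td\in A$.*

*Proof.* Let $G(y,u)=J(y)u$ and $N=\{p\in\Omega:G(p)\notin\operatorname{Int}C\}$. The set $N$ is closed in the open set $\Omega$. The linear maps $\Phi_h(y,u)=(y+hu,u)$ form a group, and $\|\Phi_h\|\le1+h$ for $h\ge0$. We first show that
$$\liminf_{h\downarrow0}\frac{\operatorname{dist}(\Phi_hp,N)}h=0\qquad\text{for every }p=(x,d)\in N.\tag{1}$$

If $G(p)\notin C$, then $\Phi_hp\in N$ for small $h$.

If $p$ is singular, then $\Phi_hp\in N$ for arbitrarily small $h>0$. Otherwise $\phi_{x,d}'\in\operatorname{Int}C$ on some interval $(0,\delta)$, and $p$ would be improving, contrary to (D).

In the remaining case, $p$ is nonsingular and $G(p)\in\operatorname{Fr}C$. Take $\alpha$ from (S) and put $g=\alpha^TG$. Then $g(p)=0$ and $\nabla g(p)=(H_\alpha(x)d,\;J(x)^T\alpha)\ne0$. For fixed $\varepsilon>0$ and small $h>0$,
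$$g\big(\Phi_hp-\varepsilon h\nabla g(p)\big)=h\big(d^TH_\alpha(x)d-\varepsilon\|\nabla g(p)\|^2\big)+o(h)<0 .$$
Thus $\operatorname{dist}(\Phi_hp,N)\le\varepsilon h\|\nabla g(p)\|$. Since $\varepsilon$ is arbitrary, (1) follows.

Suppose now that (I) fails. Taking the last point in $N$ of an offending trajectory, we find $p\in N$ and $T>0$ with $\Phi_tp\in\Omega\setminus N$ for $0<t\le T$. The continuous function $\rho(t)=\operatorname{dist}(\Phi_tp,N)$ vanishes at $0$ and is positive on $(0,T]$.

A closed ball around $p$ lies in $\Omega$. So, after decreasing $T$, each distance $\rho(t)$ is attained at some $q_t\in N$. Then
$$\rho(t+h)\le\|\Phi_h(\Phi_tp-q_t)\|+\operatorname{dist}(\Phi_hq_t,N)\le(1+h)\rho(t)+\operatorname{dist}(\Phi_hq_t,N).$$
By (1), the lower right Dini derivative of $e^{-t}\rho(t)$ is nonpositive on $[0,T)$. A continuous function with this property is nonincreasing, so $\rho=0$. This contradiction proves (I).

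Finally, let $(x,d)$ and $t$ be as in (I′). There are pairs $(x_k,d_k)\to(x,d)$ with $J(x_k)d_k\in\operatorname{Int}C$; this is trivial if $J(x)d\in\operatorname{Int}C$ and follows from Lemma 2 otherwise. For large $k$ we have $x_k-td_k\in A$, and (I) gives $J(x_k-td_k)d_k\in\operatorname{Int}C$. Passing to the limit proves (I′). ∎

The next lemma begins with a perturbation of the segment, a device also used in [10].

**Lemma 3.** *Assume (S) and (D). Let $(x,d)$ be a nonsingular pair with $x+d\in A$,*
$$f(x+d)-f(x)\in\operatorname{Int}C\quad\text{and}\quad J(x)d\notin\operatorname{Int}C .$$
*Then there is a segment $[y,y+u]\subset A$ with $f(y+u)-f(y)\in\operatorname{Int}C$ such that, for each of its points $z$, either $(z,u)$ is singular or $J(z)u\notin C\cup-C$.*

*Proof.* Using Lemma 2 if necessary, choose $(y,u)$ near $(x,d)$ with $y+u\in A$, $f(y+u)-f(y)\in\operatorname{Int}C$ and $J(y)u\notin C$. Put $\phi=\phi_{y,u}$, and call $t\in[0,1]$ nonsingular if $(y+tu,u)$ is nonsingular. By (I′), no nonsingular $t$ has $\phi'(t)\in C$.

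If no nonsingular $t$ has $\phi'(t)\in-C$, we are done. Otherwise let $b$ be the infimum of such $t$. By (I′) applied to $-u$, we have $\phi'\in-C$ on $(b,1]$. Hence $\phi(b)-\phi(1)\in C$, so $\phi(b)-\phi(0)\in\operatorname{Int}C$ and $b>0$. Choose $b'\in(0,b)$ with $\phi(b')-\phi(0)\in\operatorname{Int}C$, and replace $u$ by $b'u$. ∎

We can now prove the main result.

**Theorem 4.** *A twice differentiable function $f$ is $(C^*,\operatorname{Int}C)$-pseudoconcave if and only if it satisfies (M), (S), (D) and (F).*

*Proof.* ⇒) By Theorem 2, (M) and (E) hold. We show that (E) implies the other three conditions.

An improving pair has $J(x)d\in\operatorname{Int}C$, so it is neither singular nor flat. This gives (D) and (F). If (S) failed at $(x,d)$, Lemma 1 would give
$$f(x+td)-f(x)=t\Big(J(x)d+t\big(\tfrac12H(x)[d,d]+o(1)\big)\Big)\in\operatorname{Int}C$$
for small $t>0$. The pair would then be improving with $J(x)d\in\operatorname{Fr}C$, contrary to (E).

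⇐) By Theorem 2 it suffices to prove (E). Suppose that $(x,d)$ is improving and $J(x)d\notin\operatorname{Int}C$. By (D) the pair is nonsingular. By (F) there is $t>0$ with $f(x+td)-f(x)\in\operatorname{Int}C$.

Apply Lemma 3 to $(x,td)$ to obtain a segment $[y,y+u]$. By (M), it contains a point $z$ for which $(z,u)$ or $(z,-u)$ is improving. Then $J(z)u\in C\cup-C$, and $(z,u)$ is nonsingular by (D). This contradicts Lemma 3. ∎

Let us compare this with [4, Theorem 13]. The conditions there are local $(C^*,C^*)$-quasiconcavity, together with local $C^*$-efficiency along the ray for each pair with $J(x)d\in\operatorname{Fr}C$. Only the pairs with $J(x)d=0$ and $H(x)[d,d]\notin C$ are exempt, and they cannot be improving.

These conditions imply (M) and (E), hence all four conditions of Theorem 4. In Theorem 4, quasiconcavity is no longer assumed and the efficiency test survives only in (D) and (F).

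**Example 1.** None of the four conditions is redundant. Take $C=\mathbb R_+$.

- The function $x^2$ violates only (S). It satisfies (M) without being locally quasiconcave.
- The function $x^3$ violates only (D).
- For $C^*=C$, the function $(x_1,x_2)\mapsto x_1$ violates only (F).

Examples 2 and 3 below violate only (M).

## 5 Characterizations with no Global Hypothesis

Crouzeix's theorem [5] treats scalar functions without critical points by the Hessian inequality alone. It has the following vector form.

**Theorem 5.** *Let $C^*=\operatorname{Int}C$, and suppose that $f$ has no singular pairs. Then $f$ is pseudoconcave if and only if (S) holds and*
$$f(x+d)-f(x)\in\operatorname{Int}C\ \Longrightarrow\ J(z)d\in C\cup-C\ \text{ for some }z\in[x,x+d].\tag{2}$$
*If $f$ maps every segment into an affine plane, in particular if $m\le2$, then (2) is automatic and pseudoconcavity is equivalent to (S).*

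*Proof.* Necessity follows from Theorem 4 and Definition 1. Conversely, if (S) holds and $f$ is not pseudoconcave, Lemma 3 produces a segment violating (2).

Now let $\phi=\phi_{x,d}$ take its values on $[0,1]$ in $\phi(0)+V$, with $\dim V\le2$. Suppose that $c=\phi(1)-\phi(0)\in\operatorname{Int}C$. Choose a linear functional $\beta$ on $V$ with kernel $\mathbb Rc$. Rolle's theorem, applied to $\beta(\phi-\phi(0))$, gives $t$ with $\phi'(t)\in\mathbb Rc\subset C\cup-C$. ∎

The plane condition also holds, for every $m$, when $f=q/p$ with $q$ a quadratic vector function and $p$ a positive quadratic scalar function. Indeed, $\phi(t)-\phi(0)$ then has the form $(tv+t^2w)/p(x+td)$.

**Corollary 1.** *Let $C=\mathbb R^2_+$ and $C^*=\operatorname{Int}C$, and suppose that $f$ has no singular pairs. The following are equivalent:*

*i) $f$ is pseudoconcave;*

*ii) for $i=1,2$, $\nabla f_i(x)^Td=0$ implies $d^T\nabla^2f_i(x)d\le0$;*

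*iii) $f_1$ and $f_2$ are pseudoconcave.*

*Proof.* i) ⇒ ii) Let $\nabla f_i(x)^Td=0$ with $d\ne0$. After changing the sign of $d$ if necessary, $J(x)d\in C$. By Theorem 4, (S) and (D) hold, so (I′) gives $\nabla f_i(x-td)^Td\ge0$ for small $t\ge0$. Differentiate at $t=0$.

ii) ⇒ iii) Neither component has a singular pair, so Theorem 5 applies with $m=1$.

iii) ⇒ i) This follows from Definition 1. ∎

Special properties of bicriteria quasiconcave functions were found by R. Cambini [2]. For bicriteria pseudoconcavity we can also allow singular pairs, replacing (M) by a local condition at the zeros of the directional derivative.

**(Z)** If $(x,d)$ is a pair with $J(x)d=0$, then $\phi_{x,d}$ is $(C^*,\operatorname{Int}C)$-pseudoconcave on some open interval containing $0$.

**Theorem 6.** *Let $m=2$, and suppose that $0\in C^*$ or that $f$ is real analytic. Then $f$ is pseudoconcave if and only if (S), (D), (F) and (Z) hold.*

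*Proof.* Necessity follows from Theorem 4 and Definition 1.

For sufficiency, make a linear change of coordinates so that $C=\mathbb R^2_+$. By Theorems 1 and 3, it is enough to exclude a neutral segment whose curve $\phi=(\phi_1,\phi_2)$ satisfies $\phi(1)-\phi(0)\in C^*$. Suppose there is one. Neutrality means that $\phi_1'\phi_2'\le0$ on $[0,1]$.

*Step 1.* Each $t_0\in[0,1]$ lies in a relatively open interval $U\subseteq[0,1]$ such that
$$\phi(t)-\phi(s)\notin C^*\qquad\text{for distinct }s,t\in U.\tag{3}$$

If $\phi'(t_0)=0$, this follows from (Z) and neutrality.

Otherwise, up to exchanging the components and reversing the direction, we may choose $U$ so that $\phi_1'>0$ on $U$. Then $\phi_2'\le0$ on $U$. If $\phi(t)-\phi(s)\in C^*$ with $s\ne t$, then $s<t$ and $\phi_2$ is constant on $[s,t]$. All increments $\phi(s+h)-\phi(s)$ with $0<h\le t-s$ are then positive multiples of $\phi(t)-\phi(s)\in C^*\cap\operatorname{Fr}C$. This contradicts (F) and proves (3).

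Put $p=\phi_1-\phi_2$ and $q=\phi_1+\phi_2$. Neutrality gives $|q'|\le|p'|$. Since $\operatorname{Int}C\subseteq C^*$, (3) gives
$$|q(t)-q(s)|\le|p(t)-p(s)|\qquad(s,t\in U).\tag{4}$$

*Step 2: the case $0\in C^*$.* By (3) and (4), $p$ is locally injective, hence strictly monotone on $[0,1]$. Up to exchanging the components, $p$ is increasing. Then $\phi_1'\ge0\ge\phi_2'$.

Since $\phi(1)-\phi(0)\in C$, the function $\phi_2$ is constant and $\phi_1$ is strictly increasing. As in Step 1, this gives a flat pair, contrary to (F).

*Step 3: the case $f$ analytic and $0\notin C^*$.* Neither component of $\phi$ is constant. Indeed, if $\phi_2$ were constant, $C^*$ would contain the open ray through $(1,0)$. By (3), $\phi_1$ would then be locally constant, giving $0\in C^*$. The same argument applies to $\phi_1$.

Since $|q'|\le|p'|$, the function $p$ is not constant either. So there is a partition $0=t_0<\dots<t_k=1$ such that $p$ is strictly monotone on each $I_j=[t_{j-1},t_j]$ and reverses its direction at each interior node. On $I_j$ we have $q=\theta_j\circ p$, where $\theta_j$ is $1$-Lipschitz on $p(I_j)$.

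Call a continuous function $\theta$ on an interval *regular* if, for each interior point $r$, there is an odd positive integer $\nu$ such that $v\mapsto\theta(r+v^\nu)$ is analytic near $0$.

Each $\theta_j$ is regular. Indeed, at an interior point $\tau$ of $I_j$, the function $p-p(\tau)$ vanishes to an odd order $\nu$, so it is the $\nu$-th power of an analytic local coordinate.

Two regular functions that agree on a nondegenerate interval agree on the whole intersection of their domains. Otherwise a maximal interval of agreement would have an endpoint $r$ interior to both domains. Substituting $r+v^{\nu\nu'}$, with $\nu,\nu'$ the two exponents at $r$, would contradict the identity theorem.

We show by induction that $q=\Theta\circ p$ on $[0,t_j]$, with $\Theta$ regular and $1$-Lipschitz on $p([0,t_j])$. For $j=1$ take $\Theta=\theta_1$. Suppose the claim holds for some $j<k$. Since $p$ reverses direction at $t_j$, inequality (4) shows that $\Theta=\theta_{j+1}$ on a one-sided neighbourhood of $p(t_j)$. The two functions therefore agree on the intersection of their domains. This intersection is nondegenerate, so they join into a regular $1$-Lipschitz function on the union. This completes the induction.

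Now $\phi(1)-\phi(0)\in C\setminus\{0\}$ gives $q(1)-q(0)\ge|p(1)-p(0)|$, with the two sides not both zero. Since $\Theta$ is $1$-Lipschitz, we have $p(0)\ne p(1)$, and $\Theta$ is affine with slope $\pm1$ between these two values. So one of $q-p=2\phi_2$ and $q+p=2\phi_1$ is constant on an open interval. By analyticity it is constant on $[0,1]$, a contradiction. ∎

For quadratic functions, inequalities on the derivatives suffice for all $m$, $C$ and $C^*$.

**Theorem 7.** *Let the components of $f$ be polynomials of degree at most two. Then $f$ is pseudoconcave if and only if it satisfies (S) and*

**(S\*)** *for every pair with $J(x)d\in C^*\cap\operatorname{Fr}C$, one has $d^TH_\alpha d<0$ for all $\alpha\in\Gamma(J(x)d)$.*

*Proof.* For $\phi=\phi_{x,d}$ we have
$$\phi(t)-\phi(s)=(t-s)\,\phi'\!\left(\tfrac{s+t}2\right),\qquad \phi'(t)=J(x)d+tH[d,d].$$

⇒) Condition (S) holds by Theorem 4. If $J(x)d\in C^*\cap\operatorname{Fr}C$, then $\phi(t)-\phi(-t)\in C^*$ for small $t>0$. Hence $J(x)d-tH[d,d]\in\operatorname{Int}C$. Multiplying by $\alpha\in\Gamma(J(x)d)$ gives (S\*).

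⇒ being proved, we turn to the converse. At a singular pair, $\alpha^T\phi$ is constant for some $\alpha\in\Gamma$. So (D) holds with $\operatorname{Int}C$ in place of $C^*$, and Theorem 3 gives (I).

Suppose that a neutral segment satisfies $f(x+d)-f(x)\in C^*$. Its midpoint $z$ has $J(z)d\in C^*\cap\operatorname{Fr}C$. By (S\*) and Lemma 1, $J(z-td)d\in\operatorname{Int}C$ for small $t>0$, contrary to neutrality. Now apply Theorem 1. ∎

## 6 Pseudoconcavity and Locality

Say that $f$ is *pseudoconcave near $x$* if it is pseudoconcave on some open convex neighbourhood of $x$.

Fix $n,m,C,C^*$. We call pseudoconcavity *local* in a class of functions if every member of the class, on any open convex domain in $\mathbb R^n$, is pseudoconcave as soon as it is pseudoconcave near every point. When locality fails, no condition on the germs of $f$ at single points can characterize pseudoconcavity on all such domains.

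To construct counterexamples we use the strict form of (S). For $m=1$ it is the classical sufficient condition for strict pseudoconcavity.

**Theorem 8.** *Let $f$ be $C^2$. Suppose that $d^TH_\alpha(x)d<0$ whenever $d\neq0$, $J(x)d\in\operatorname{Fr}C$ and $\alpha\in\Gamma(J(x)d)$. Then $f$ is $(C,\operatorname{Int}C)$-pseudoconcave near $x$.*

*Proof.* Otherwise there are $x_k\to x$, $t_k\downarrow0$, unit vectors $d_k\to d$, and $\alpha_k\to\alpha$ in $\Gamma$ such that
$$f(x_k+t_kd_k)-f(x_k)\in C,\qquad\alpha_k^TJ(x_k)d_k\le0 .$$
In the limit, $J(x)d\in C$ and $\alpha^TJ(x)d=0$, so $J(x)d\in\operatorname{Fr}C$. Taylor's formula then gives, for large $k$,
$$0\le\alpha_k^T\big(f(x_k+t_kd_k)-f(x_k)\big)\le\tfrac12t_k^2\big(d^TH_\alpha(x)d+o(1)\big)<0,$$
which is impossible. ∎

**Example 2.** Let $C=\mathbb R^2_+$ and $0\notin C^*$. Put $\beta(t)=e^{-1/t}$ for $t>0$ and $\beta(t)=0$ for $t\le0$. Define a $C^\infty$ function on $\mathbb R^n$ by
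$$f(x)=\beta(-1-x_1)\,(1,-2)^T+\beta(x_1-1)\,(2,-1)^T .$$
Near each point, the values of $f$ lie on a line that meets $C$ only at $0$. So $f$ is pseudoconcave near every point.

However, with $e_1$ the first coordinate vector, $f(2e_1)-f(-2e_1)=\beta(1)(1,1)^T\in\operatorname{Int}C$, while $J(-2e_1)e_1=\beta'(1)(-1,2)^T\notin C$. Hence $f$ is not pseudoconcave.

**Example 3.** Let $m\ge3$, with $C$ arbitrary. Choose $e\in\operatorname{Int}C$ and $a\in\operatorname{Int}C^+$ with $a^Te=1$. The set $B=\{v\in C:a^Tv=1\}$ is compact. Choose linearly independent vectors $u,w\in a^\perp$ and put
$$\gamma(t)=te+R\Big(\frac{t^2}2u+\frac{t^3-t}3w\Big),\qquad\gamma'(t)=e+R\Big(tu+\big(t^2-\tfrac13\big)w\Big).$$
The vector $tu+(t^2-\frac13)w$ stays bounded away from $0$. So, for large $R$, the curve $\gamma'$ avoids $B$. Since $a^T\gamma'=1$, we obtain
$$\gamma'(t)\notin C\cup-C\ \text{ for all }t,\qquad\gamma(1)-\gamma(-1)=2e\in\operatorname{Int}C.\tag{5}$$
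Thus $\gamma$ is not $(\operatorname{Int}C,\operatorname{Int}C)$-pseudoconcave on $(-2,2)$. By Theorem 8, whose hypothesis is vacuous here, it is $(C,\operatorname{Int}C)$-pseudoconcave near every point.

For $n\ge2$ we obtain the same behaviour without critical points. Let $y\in\mathbb R^{n-1}$ and put
$$f(t,y)=\gamma(t)+(y_1-K\|y\|^2)\,e\quad\text{on}\quad A=\{|t|<2,\ \|y\|<1/(2K)\}.$$
There are no critical points, because $\partial f/\partial y_1=(1-2Ky_1)e\in\operatorname{Int}C$.

For $d=(\tau,\eta)$ we have $Jd=\tau\gamma'(t)+\sigma e$, where $\sigma=\eta_1-2Ky^T\eta$ satisfies $|\sigma|\le2\|\eta\|$. By (5) and compactness, there is $\delta>0$, independent of $K$, such that $\pm\gamma'(t)+se\notin C$ for $|t|\le2$ and $|s|\le\delta$. Hence $Jd\in C$ implies $|\tau|\le2\|\eta\|/\delta$.

Choose $K$ so large that $2Ke-r\gamma''(t)\in\operatorname{Int}C$ for $|t|\le2$ and $0\le r\le4/\delta^2$. Then every $d\ne0$ with $Jd\in C$ satisfies
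$$H[d,d]=\tau^2\gamma''(t)-2K\|\eta\|^2e\in-\operatorname{Int}C .$$
By Theorem 8, the cubic polynomial $f$ is $(C,\operatorname{Int}C)$-pseudoconcave near every point. By (5), it is not $(\operatorname{Int}C,\operatorname{Int}C)$-pseudoconcave on $A$.

In particular, for $m\ge3$ and $n\ge2$, Crouzeix's theorem fails for every cone $C$, even with the strict Hessian inequality.

**Theorem 9.** *For every $n\ge1$ and all admissible cones $C$ and $C^*$, pseudoconcavity is local:*

*i) for twice differentiable functions, or for $C^\infty$ functions, if and only if either $m=1$, or $m=2$ and $0\in C^*$;*

*ii) for real analytic functions, or for polynomial functions of degree at most $k$ with $k\ge3$ fixed, if and only if $m\le2$;*

*iii) for polynomial functions of degree at most two, for every $m$.*

*Proof.* Conditions (S), (D), (F), (Z) and (S\*) depend only on the germs of $f$. The positive assertions therefore follow from Theorem 4 when $m=1$, where (M) is automatic, and from Theorems 6 and 7 otherwise.

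Every admissible cone $C$ in the plane is a linear image of $\mathbb R^2_+$, so Example 2 settles the case $m=2$, $0\notin C^*$ in i). Example 3 settles the case $m\ge3$ in i) and ii), for all $C^*$ at once. ∎

## 7 Further Results

Karamardian [11] characterized scalar pseudoconvexity by comparing gradients at two points; for vector notions of generalized monotonicity see [3]. Condition (M) involves values of $f$ as well. For $m\ge3$, it cannot be replaced by any condition that compares only the Jacobian and its derivatives at finitely many points at a time, as the next result shows.

**Theorem 10.** *Let $m\ge3$, and let $\gamma$ be the curve of Example 3, which is not pseudoconcave on $(-2,2)$. For every finite set $E\subset(-2,2)$, there is a $C^\infty$ and $(C,\operatorname{Int}C)$-pseudoconcave function $\psi$ on $(-2,2)$ with $\psi'=\gamma'$ near $E$.*

*Proof.* Choose $r>0$ with $\operatorname{dist}(\gamma'(t),B)>2r$ on $[-2,2]$. Choose $\delta>0$ such that $\|\gamma'(s)-\gamma'(t)\|\le r$ for $s,t\in[-2,2]$ with $|s-t|\le\delta$. Let $L$ be the diameter of $\gamma'([-2,2])$.

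Take a smooth function $\chi$ with values in $[0,1]$ that vanishes near $E$ and equals $1$ outside a set of measure $\delta/4$. For $K>0$, put
$$\rho(t)=1+\chi(t)\big(e^{K(t+2)}-1\big),\qquad\psi(t)=\int_0^t\rho(\tau)\gamma'(\tau)\,d\tau .$$
For $s<t$, the difference $\psi(t)-\psi(s)$ is a positive multiple of the $\rho$-weighted mean $\mu$ of $\gamma'$ on $[s,t]$. Note that $a^T\mu=1$.

If $t-s\le\delta$, then $\|\mu-\gamma'(t)\|\le r$. Otherwise, the weight of $[s,t-\delta]$ is at most $4e^{K(t+2-\delta)}$, while that of $[t-\delta/2,t]$ is at least $\frac\delta4e^{K(t+2-\delta/2)}$. Hence
$$\|\mu-\gamma'(t)\|\le r+16L\delta^{-1}e^{-K\delta/2}\le2r$$
once $K$ is large, uniformly in $s$ and $t$.

In both cases $\mu\notin B$, so $\mu\notin C\cup-C$. No two distinct points have comparable values of $\psi$, so $\psi$ is pseudoconcave. ∎

Finally, Cambini and Martein [4, Section 7] suggest looking for characterizations of bordered Hessian type. Corollary 1 gives one for two criteria without singular pairs, since its condition ii) is the scalar Hessian condition for each component. For an arbitrary number of criteria there is an obstruction.

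**Theorem 11.** *Let $Q$ be a symmetric $k\times k$ matrix, $C=\mathbb R^{k+1}_+$ and $C^*=\operatorname{Int}C$. The function $f(s,y)=(s-y^TQy,\;y)$ is pseudoconcave on $\mathbb R^{k+1}$ if and only if $Q$ is copositive. Consequently, with the dimension as part of the input, deciding this pseudoconcavity is coNP-hard for quadratic functions with rational coefficients and no critical points.*

*Proof.* For $d=(\tau,\eta)$ we have $Jd=(\tau-2y^TQ\eta,\;\eta)$. So $J$ is invertible and there are no critical points. Condition (S\*) is void, so by Theorem 7 only (S) has to be checked.

Let $Jd\in\operatorname{Fr}C$. If some $\eta_j=0$, then (S) holds with $\alpha$ the coordinate vector of the component $y_j$. If all $\eta_j>0$, then $\Gamma(Jd)$ consists of the first coordinate vector, and (S) reads $\eta^TQ\eta\ge0$. Every positive $\eta$ occurs for a suitable $\tau$. By continuity, (S) is therefore equivalent to the copositivity of $Q$.

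Deciding whether a symmetric integer matrix fails to be copositive is NP-complete [13], which gives the last assertion. ∎

Thus, unless P = NP, no determinantal test computable in polynomial time can cover all dimensions. The choice $y^TQy=y_1y_2$ also shows that Corollary 1 fails for three criteria: $f$ is then pseudoconcave, while its first component is not.

## References

1. Cambini R., "Some new classes of generalized concave vector-valued functions", *Optimization*, vol. 36, pp. 11–24, 1996.
2. Cambini R., "Generalized concavity for bicriteria functions", in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, Dordrecht, pp. 439–451, 1998.
3. Cambini R. and S. Komlósi, "On polar generalized monotonicity in vector optimization", *Optimization*, vol. 47, pp. 111–121, 2000.
4. Cambini R. and L. Martein, "First and second order characterizations of a class of pseudoconcave vector functions", Report n. 154, Dept. of Statistics and Applied Mathematics, University of Pisa, 1999.
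5. Crouzeix J.-P., "On second order conditions for quasiconvexity", *Math. Programming*, vol. 18, pp. 349–352, 1980.
6. Crouzeix J.-P. and J.A. Ferland, "Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons", *Math. Programming*, vol. 23, pp. 193–205, 1982.
7. Crouzeix J.-P. and J.A. Ferland, "Criteria for differentiable generalized monotone maps", *Math. Programming*, vol. 75, pp. 399–406, 1996.
8. Diewert W.E., Avriel M. and I. Zang, "Nine kinds of quasiconcavity and concavity", *J. Econ. Theory*, vol. 25, pp. 397–420, 1981.
9. Ginchev I. and V.I. Ivanov, "Second-order characterizations of convex and pseudoconvex functions", *J. Appl. Anal.*, vol. 9, pp. 261–273, 2003.
10. Ivanov V.I., "Optimality conditions with cone-generalized convex vector functions", arXiv:1408.5458, 2014.
11. Karamardian S., "Complementarity problems over cones with monotone and pseudomonotone maps", *J. Optim. Theory Appl.*, vol. 18, pp. 445–454, 1976.
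12. Khanh P.D. and V.T. Phat, "On second-order conditions for quasiconvexity and pseudoconvexity of $C^{1,1}$-smooth functions", arXiv:1810.12783, 2018.
13. Murty K.G. and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming", *Math. Programming*, vol. 39, pp. 117–129, 1987.
14. Nagumo M., "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen", *Proc. Phys.-Math. Soc. Japan*, vol. 24, pp. 551–559, 1942.
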